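# The Price of Fairness in Stable Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers can change noticeably when they are retrained on slightly different data. Huang and Vishnoi proposed regularization as a remedy for convex surrogate programs. We determine how much instability fairness forces, for the 0–1 loss and unrelaxed group constraints.

Suppose the classifiers have VC dimension $d$, the protected groups have VC dimension $k$, there are $N$ samples, and the excess error and the fairness violation must be at most $\varepsilon$. Up to powers of $\log(1/\varepsilon)$, the optimal uniform stability is
$$\frac{1}{\varepsilon N}\min\Big\{\sqrt{d(d+k)},\ \frac d\varepsilon\Big\}.$$
At a random test point, in contrast, fairness has no price. The optimal root-mean-square prediction stability is $\Theta(\sqrt d/(\varepsilon N))$ for every $k$, as it is without constraints.

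The upper bounds are black-box: every algorithm over a VC class can be stabilized at these rates while staying close to a mixture of its own outputs on nearby datasets.

## 1 Introduction

A decision about a person should not depend on whether one other record happened to be in the training set. Friedler et al. [12] found that the behavior of popular fair classifiers varies considerably across random splits of a single dataset. In response, Huang and Vishnoi [13] asked for algorithms that are accurate, fair and stable at once.

They added a regularizer $\lambda\|f\|^2$ to convex fair programs over a kernel space and derived uniform stability $O(1/(\lambda N))$. Their argument compares two minimizers over one feasible set, so it applies when the constraint does not move with the sample. It also concerns a surrogate loss and a surrogate constraint. They left open how to stabilize methods that pre-process the data or shift a decision boundary.

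Behind that work is a more basic question. Is the observed instability a defect of particular algorithms, or does fairness itself cause it? The question is sharpest for rich subgroup fairness [14]. There, exponentially many constraints are estimated from the same data, and one record moves all of them.

### 1.1 Our contributions

We answer this question for both notions of stability used in [13]. The table lists the optimal worst-case rates, omitting logarithmic factors.

| Complexity of the groups | Uniform stability | Prediction stability |
|---|---|---|
| $k\le d$, including no constraints | $d/(\varepsilon N)$ | $\sqrt d/(\varepsilon N)$ |
| $d\le k\le d/\varepsilon^2$ | $\sqrt{dk}/(\varepsilon N)$ | $\sqrt d/(\varepsilon N)$ |
| $k\ge d/\varepsilon^2$ | $d/(\varepsilon^2N)$ | $\sqrt d/(\varepsilon N)$ |

For the most affected individual, protecting up to $2^d$ groups costs at most a logarithmic factor. Beyond that point the price is $\sqrt{k/d}$, and it stops growing at $1/\varepsilon$ (Theorem 3.1). For a random individual, the rate does not depend on the groups (Theorem 3.2).

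The upper bounds cover subgroup parity, statistical rate and equalized odds. They need no margin condition and no strictly feasible point. They follow from a theorem that stabilizes an arbitrary algorithm over a VC class (Theorem 3.4). This gives an information-theoretic answer to the question of [13] about pre-processing and post-processing.

The closest earlier result is due to Dagan and Feldman [11], who established the uniform rate $\tilde\Theta(d/(\varepsilon N))$ without constraints. With constraints, the general guarantees we know of come from averaging over subsamples of size about $(d+k)/\varepsilon^2$. This gives uniform stability $(d+k)/(\varepsilon^2N)$ [21] and prediction stability $\sqrt{d+k}/(\varepsilon N)$ [22]. Our theorems improve both by polynomial factors. We do not claim that our algorithms run in polynomial time.

### 1.2 Other related work

Uniform stability was introduced in [7]. Barber and Samworth [4] analyze the average-case stability of general ensembles. Chakraborty, Luo and Barber [10] study minimax estimation under stability constraints. Robustness of fairness to distribution shift [16, 23] is a different notion, since it concerns a fixed classifier.

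Evaluating a black box on nearby datasets is a familiar device in differential privacy [2, 15]. Afzali, Ashtiani and Smith [1] obtain convex-hull guarantees for vector-valued functions in that setting.

Our proofs borrow the following ideas.

- Section 4 uses the Steiner point, as in convex body chasing [20] and private estimation [5].
- It also uses prediction by random playout [19] (see [8] for perturbations supported on the sample), and an orthogonality argument similar to the analysis of bagging [22].
- Covering a class by means of a subsample follows [11].
- Section 5 adapts Ball's duality between Lipschitz maps and reversible Markov chains [3], the martingale decomposition used in [18], and an energy estimate in the style of [17]. The additional difficulty is to make the bounds depend on VC dimension rather than on the number of statistics.
- Section 6.2 is a score argument of the kind used in privacy lower bounds [9].

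## 2 Our Model

### 2.1 Preliminaries

A sample $s=(x,z,y)$ lies in $\mathcal D=\mathcal X\times\mathcal Z\times\{-1,1\}$, where $z$ is the sensitive attribute. The features $x$ may contain a copy of $z$. To avoid measurability issues we take $\mathcal D$ finite; no bound depends on its size. We identify a dataset with its empirical distribution and write $P(\phi)=\mathbb E_P\phi$.

A classifier is a function $f:\mathcal X\to[0,1]$ giving the probability of predicting $+1$. Its error probability under $P$ is $R_P(f)$.

Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension at most $d$, where $d\ge1$, and let $\mathcal F=\operatorname{conv}\mathcal H$. Fix a class of groups $\mathcal G\subseteq\{0,1\}^{\mathcal X\times\mathcal Z}$ that has VC dimension at most $k$ and contains the constant $1$. The *audit class* $\mathcal T$ consists of the functions
$$h(x)\,g(x,z)\,\mathrm I[y\in J],\qquad h\in\mathcal H\cup\{1\},\quad g\in\mathcal G,\quad J\subseteq\{-1,1\}.$$
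By Sauer's lemma, its VC dimension is $O(d+k)$. Define
$$\Delta(P,P')=\max_{\phi\in\mathcal T}|P(\phi)-P'(\phi)|.$$
Then $|R_P(f)-R_{P'}(f)|\le3\Delta(P,P')$ for all $f\in\mathcal F$.

Throughout, $0<\varepsilon\le1/2$ and $\Lambda=\ln(e/\varepsilon)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

We use the following standard facts [6, 24]. Let $\mathcal C$ be a binary class of VC dimension at most $v$, where $v\ge1$, and let $U=(u_1,\dots,u_n)$.

- **(V1)** If $n\ge v$, then $\mathcal C$ has at most $(en/v)^v$ patterns on $U$. We write $\mathcal C[U]\subseteq\mathcal C$ for a set with one representative of each pattern, chosen as a function of $U$ alone.
- **(V2)** For independent random signs or standard Gaussians $\gamma_j$, we have $\mathbb E\max_{\phi\in\mathcal C}\big(\sum_j\gamma_j\phi(u_j)\big)^2\le Cvn$.
- **(V3)** If $U\sim P^n$, then
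$$\mathbb E\sup_{f,f'\in\operatorname{conv}\mathcal C}\Big|\|f-f'\|_{L_1(U)}-\|f-f'\|_{L_1(P)}\Big|\le C\sqrt{v/n}.$$
If also $n\ge C(v+\Lambda)/\varepsilon^2$, then $\max_{\phi\in\mathcal C}|U(\phi)-P(\phi)|\le\varepsilon$ with probability at least $1-\varepsilon$.
- **(V4)** Let $U\sim P^n$ with $n\ge Cv\Lambda/\varepsilon$. With probability at least $1-\varepsilon$, any $\phi,\phi'\in\mathcal C$ with $P(\phi\ne\phi')>\varepsilon$ differ on more than $\varepsilon n/2$ entries of $U$.

Fact (V3) follows from (V2) by symmetrization, contraction and bounded differences. Fact (V4) is the relative VC inequality applied to symmetric differences.

### 2.2 Stability measures

Two datasets are *neighbors* if they differ in at most one position.

**Definition 2.1 (Uniform stability [7]).** An algorithm $\mathcal A$ is $\beta$-uniformly stable if $\|\mathcal A_S-\mathcal A_{S'}\|_\infty\le\beta$ for all neighbors $S,S'\in\mathcal D^N$.

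This is uniform stability with respect to the expected 0–1 loss.

**Definition 2.2 (Prediction stability [13]).** Let $S\sim\Im^N$, let $S^i$ be $S$ with its $i$-th sample redrawn, and let $X$ be a fresh feature vector. An algorithm $\mathcal A$ is $\beta$-prediction stable if, for all $\Im$ and $i$,
$$\mathbb E|\mathcal A_S(X)-\mathcal A_{S^i}(X)|\le\beta .$$
It is $\beta$-prediction stable *in mean square* if it satisfies the stronger bound $\mathbb E|\mathcal A_S(X)-\mathcal A_{S^i}(X)|^2\le\beta^2$.

If both classifiers are rounded at a shared uniform threshold, the first expectation is exactly the probability that their labels differ.

### 2.3 The stable and fair optimization problem

**Definition 2.3 (Admissible constraint).** A family of convex functions $\Omega_P:[0,1]^{\mathcal X}\to\mathbb R$, indexed by distributions $P$, is admissible if

1. $|\Omega_P(f)-\Omega_P(f')|\le4\|f-f'\|_{L_1(P)}$ for all classifiers $f,f'$;
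2. $|\Omega_P(f)-\Omega_{P'}(f)|\le4\Delta(P,P')$ for all $f\in\mathcal F$.

The following constraints are admissible for $\tau\in[0,1]$. Here $1_y$ is the indicator of the label $y$.

- *Subgroup parity* [14]: $\ \max_{g}|P(fg)-P(f)P(g)|-\tau$.
- *Statistical rate at least $\tau$*: $\ \max_{g,g'}\{\tau P(fg)P(g')-P(fg')P(g)\}$.
- *Equalized odds*: $\ \max_{g,y}|P(fg1_y)P(1_y)-P(f1_y)P(g1_y)|-\tau$.

Indeed, each is built from a difference of two products, and every factor lies in $[0,1]$ and moves by at most $\Delta(P,P')$. As in [14], violations are weighted by group size.

The target is the program
$$\mathrm{OPT}(\Im)=\min\{R_\Im(f):\ f\in\mathcal F,\ \Omega_\Im(f)\le0\}.\tag{ConFair}$$

**Definition 2.4.** An algorithm $\varepsilon$-*solves* (ConFair) if, for every $\Im$ for which the program is feasible and for $S\sim\Im^N$,
$$\mathbb E\,R_\Im(\mathcal A_S)\le\mathrm{OPT}(\Im)+\varepsilon,\qquad \mathbb E\max\{\Omega_\Im(\mathcal A_S),0\}\le\varepsilon.$$

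The output need not lie in $\mathcal F$. By Jensen's inequality, averaging over internal randomness preserves all the properties above. We may therefore treat $S\mapsto\mathcal A_S$ as deterministic.

## 3 Theoretical Results

### 3.1 Main theorem for Program (ConFair)

**Theorem 3.1 (Optimal uniform stability).** Let $\Gamma=\min\{\sqrt{d(d+k)},\,d/\varepsilon\}$.

1. Suppose $N\ge C(d+k+\Lambda)/\varepsilon^2$. For all $\mathcal H,\mathcal G$ and every admissible $\Omega$, some algorithm with outputs in $\mathcal F$ $\varepsilon$-solves (ConFair) and is $\frac{C\Lambda^{3/2}\Gamma}{\varepsilon N}$-uniformly stable.
2. Suppose $\varepsilon\le1/360$, $d\ge2\log_2(1/\varepsilon)$ and $k\ge0$. There are classes $\mathcal H,\mathcal G$ of VC dimensions at most $d,k$ with the following property. For every $N$, any $\beta$-uniformly stable algorithm that $\varepsilon$-solves (ConFair) for subgroup parity with $\tau=0$ has $\beta\ge\frac{c\,\Gamma}{\Lambda\varepsilon N}$.

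### 3.2 Better stability guarantee at a random test point

**Theorem 3.2 (Optimal prediction stability).**

1. Under the assumptions of Theorem 3.1(1), some algorithm $\varepsilon$-solves (ConFair) and is $\frac{C\sqrt d}{\varepsilon N}$-prediction stable in mean square.
2. Let $\varepsilon\le1/100$ and $\Omega\equiv0$. For every $\mathcal H$ of VC dimension $d$, any algorithm that $\varepsilon$-solves (ConFair) has mean-square prediction stability at least $\frac{c\sqrt d}{\varepsilon N}$. For homogeneous halfspaces on $\{-1,1\}^d$, its prediction stability is at least $\frac{c\sqrt d}{\varepsilon N\sqrt{\ln(20N)}}$.

The next corollary bounds the kinds of variation measured in [12, 13].

**Corollary 3.3.** Run the algorithm of Theorem 3.2(1) on two independent training sets. The expected fraction of test points on which the two runs disagree is $O(\sqrt{d/N}/\varepsilon)$. The standard deviation of $\Omega_\Im(\mathcal A_S)$ obeys the same bound.

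*Proof.* Apply the Efron–Stein inequality to $\mathcal A_S(x)$ for each $x$, and to $\Omega_\Im(\mathcal A_S)$ using Definition 2.3(1). ∎

### 3.3 Stabilizing an arbitrary algorithm

Given any $\mathcal A:\mathcal D^N\to\mathcal F$, define
$$\mathcal K(S)=\operatorname{conv}\{\mathcal A_{S'}:\Delta(S,S')\le\varepsilon\},$$
$$\mathcal K_0(S)=\operatorname{conv}\{\mathcal A_{S'}:S'\text{ differs from }S\text{ in at most }\varepsilon N\text{ positions}\}.$$
Note that $\mathcal K_0(S)\subseteq\mathcal K(S)$.

**Theorem 3.4 (Black-box stabilization).** The following hold for every $\mathcal A:\mathcal D^N\to\mathcal F$.

**(a)** If $N\ge C(d+k)/\varepsilon^2$, there is a $\frac{C\Lambda^{3/2}\sqrt{d(d+k)}}{\varepsilon N}$-uniformly stable $\mathcal B:\mathcal D^N\to\mathcal F$ such that $\operatorname{dist}_{L_1(S)}(\mathcal B_S,\mathcal K(S))\le\varepsilon$ for all $S$.

**(b)** There is a $\frac{C\Lambda^{1/2}d}{\varepsilon^2N}$-uniformly stable $\mathcal B:\mathcal D^N\to\mathcal F$ such that $\operatorname{dist}_{L_1(S)}(\mathcal B_S,\mathcal K_0(S))\le\varepsilon$ for all $S$.

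**(c)** If $N\ge Cd/\varepsilon^2$, there is an algorithm $\mathcal B$ on $2N$ samples $(S,T)$ that is $\frac{C\sqrt d}{\varepsilon N}$-prediction stable in mean square. For all $S$ and $\Im$, it satisfies
$$\mathbb E_{T\sim\Im^N}\operatorname{dist}_{L_1(\Im)}(\mathcal B_{S,T},\mathcal K_0(S))\le\varepsilon .$$

Nothing is assumed about how $\mathcal A$ works. It may repair its data, solve a nonconvex program or move thresholds, provided that its outputs lie in $\mathcal F$.

*Proof of Theorems 3.1(1) and 3.2(1).* Let $\mathcal A_S$ minimize $R_S$ over $\{f\in\mathcal F:\Omega_S(f)\le8\varepsilon\}$. If this set is empty, let $\mathcal A_S\in\mathcal F$ be arbitrary. Let $f^\star$ solve (ConFair).

By (V3), $\Delta(S,\Im)\le\varepsilon$ with probability at least $1-\varepsilon$. On this event, every $S'$ with $\Delta(S,S')\le\varepsilon$ has $\Delta(S',\Im)\le2\varepsilon$, so $\Omega_{S'}(f^\star)\le8\varepsilon$. Consequently
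$$\Omega_\Im(\mathcal A_{S'})\le16\varepsilon,\qquad R_\Im(\mathcal A_{S'})\le\mathrm{OPT}(\Im)+12\varepsilon.$$
By convexity, these bounds hold on all of $\mathcal K(S)$. Outside the event we use $R_\Im\le1$ and $\Omega_\Im\le\Omega_\Im(f^\star)+4\le4$.

Each algorithm in Theorem 3.4 has expected $L_1(\Im)$-distance $O(\varepsilon)$ from $\mathcal K(S)$. For (a) and (b) this uses (V3). Since $R_\Im$ and $\Omega_\Im$ are Lipschitz in $L_1(\Im)$, each algorithm $O(\varepsilon)$-solves (ConFair).

Rescale $\varepsilon$ by a constant. The better of (a) and (b) gives Theorem 3.1(1). Applying (c) to the two halves of the sample gives Theorem 3.2(1). ∎

## 4 Proof of Theorem 3.4(b) and (c)

For a signed combination of points $\xi=\sum_jc_j\delta_{x_j}$, write $\xi(f)=\sum_jc_jf(x_j)$ and $\|\xi\|_{\mathcal H}=\max_{h\in\mathcal H}|\xi(h)|$.

Let $m=\lceil\varepsilon N\rceil$. Let $K_S^r$ be the set of outputs of $\mathcal A$ on datasets that differ from $S$ in at most $r$ positions. Then
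$$K_S^r\subseteq K_{S'}^{r+1}\quad\text{for all neighbors }S,S'.\tag{1}$$
Define the potential
$$\Phi_S(\xi)=\frac1m\sum_{r=0}^{m-1}\max_{f\in K_S^r}\xi(f).$$
Let $f_{S,\xi}\in\mathcal K_0(S)$ be the average of the $m$ maximizers, with ties broken in a fixed order. For all $\xi,\xi'$,
$$\Phi_S(\xi)=\xi(f_{S,\xi}),\qquad\Phi_S(\xi')\ge\xi'(f_{S,\xi}).\tag{2}$$
In particular, $0\le\Phi_S(\xi+\delta_x)-\Phi_S(\xi)\le1$.

**Lemma 4.1.** For neighbors $S,S'$, we have $|\Phi_S(\xi)-\Phi_{S'}(\xi)|\le2\|\xi\|_{\mathcal H}/m$.

*Proof.* Put $a_r=\max_{f\in K_{S'}^r}\xi(f)$. By (1),
$$\Phi_S(\xi)-\Phi_{S'}(\xi)\le\frac1m\sum_{r=0}^{m-1}(a_{r+1}-a_r)=\frac{a_m-a_0}m\le\frac{2\|\xi\|_{\mathcal H}}m .$$
Now exchange $S$ and $S'$. ∎

### 4.1 Proof of part (b)

We first select a point of $\mathcal K_0(S)$ that is stable in $L_2$. We then represent it stably as a mixture of few classifiers.

Let $n=\lceil d/\varepsilon^2\rceil$ and fix $U=(u_1,\dots,u_n)\in\mathcal X^n$. Write $\|\cdot\|_U$ and $\langle\cdot,\cdot\rangle_U$ for the norm and inner product of $L_2(U)$.

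**Selection.** Let $\xi=\sum_j\gamma_j\delta_{u_j}$ with independent standard Gaussians $\gamma_j$, and set $\bar f_S=\mathbb E_\gamma f_{S,\xi}\in\mathcal K_0(S)$.

The function $\gamma\mapsto\Phi_S(\xi)$ is convex and Lipschitz. By (2), its gradient is $(f_{S,\xi}(u_j))_j$ almost everywhere. Gaussian integration by parts gives $\bar f_S(u_j)=\mathbb E[\gamma_j\Phi_S(\xi)]$. For neighbors $S,S'$, Bessel's inequality, Lemma 4.1 and (V2) now give
$$\|\bar f_S-\bar f_{S'}\|_U^2\le\frac1n\mathbb E\big(\Phi_S(\xi)-\Phi_{S'}(\xi)\big)^2\le\frac{Cd}{m^2}.\tag{3}$$

**Representation.** Let $M=(en/d)^d$, so that $\ln M=O(d\Lambda)$, and let $\lambda=\varepsilon^2/(2\ln M)$. For a distribution $p$ on $\mathcal H[U]$, write $f_p=\sum_hp_hh$. Let $p(S)$ minimize
$$\tfrac12\|f_p-\bar f_S\|_U^2+\lambda\sum_hp_h\ln p_h .$$
Some $f_p$ agrees with $\bar f_S$ on $U$, and the entropy ranges over an interval of length at most $\ln M$. Hence
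$$\|f_{p(S)}-\bar f_S\|_U\le\varepsilon.\tag{4}$$

The minimizers $p=p(S)$ and $p'=p(S')$ have full support. Subtracting their first-order conditions gives
$$\lambda\langle\ln p-\ln p',p-p'\rangle=\langle\bar f_S-\bar f_{S'},f_p-f_{p'}\rangle_U-\|f_p-f_{p'}\|_U^2\le\tfrac14\|\bar f_S-\bar f_{S'}\|_U^2 .$$
By Pinsker's inequality, the left side is at least $\lambda\|p-p'\|_1^2$. Together with (3), this yields
$$\|f_p-f_{p'}\|_\infty\le\|p-p'\|_1\le\frac{C\Lambda^{1/2}d}{\varepsilon^2N}.$$

**Averaging.** Draw $U$ from the feature vectors of $S$ with replacement, and set $\mathcal B_S=\mathbb E_Uf_{p(S)}$. If we use the same indices for two neighbors, the two copies of $U$ differ with probability at most $n/N$. This adds $O(d/(\varepsilon^2N))$ to the stability bound.

By (4) and (V3), $\mathcal B_S$ is within $O(\varepsilon)$ of $\mathbb E_U\bar f_S\in\mathcal K_0(S)$ in $L_1(S)$. Rescaling $\varepsilon$ completes the proof. ∎

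### 4.2 Proof of part (c)

Let $p=d/(\varepsilon^2N)\le1$. Let $\omega_1,\omega_2,\dots$ be independent, each equal to $+1$ with probability $p/2$, to $-1$ with probability $p/2$, and to $0$ otherwise.

For a sequence $T$ with feature vectors $x_j$, put $\xi_T=\sum_j\omega_j\delta_{x_j}$. For a function $\Psi$ of $\xi$, put
$$D\Psi(T,x)=\tfrac12\,\mathbb E_\omega\big[\Psi(\xi_T+\delta_x)-\Psi(\xi_T-\delta_x)\big].$$
The algorithm is
$$\mathcal B_{S,T}(x)=D\Phi_S(T,x)\in[0,1].$$

**Lemma 4.2.** If $T^+=(T,X)$ consists of $n$ i.i.d. points, then for every fixed $\Psi$,
$$\mathbb E\,\big(D\Psi(T,X)\big)^2\le\frac{\mathbb E\,\Psi(\xi_{T^+})^2}{pn}.$$

*Proof.* Fix $T^+$, and let $T^+_{-j}$ omit its $j$-th point. Then $\mathbb E_\omega[\omega_j\Psi(\xi_{T^+})]=p\,D\Psi(T^+_{-j},x_j)$. The variables $\omega_j/\sqrt p$ are orthonormal, so
$$p\sum_{j=1}^n\big(D\Psi(T^+_{-j},x_j)\big)^2\le\mathbb E_\omega\Psi(\xi_{T^+})^2 .$$
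Take expectations and use exchangeability. ∎

From now on, $T$ has $N$ points and $T^+=(T,X)$. Conditioning on the support of $\omega$ and applying (V2) gives
$$\mathbb E\|\xi_{T^+}\|_{\mathcal H}^2\le Cdp(N+1).\tag{5}$$

**Replacing a sample of $S$.** Condition on $S$ and $S^i$, and apply Lemma 4.2 to $\Psi=\Phi_S-\Phi_{S^i}$. By Lemma 4.1 and (5), the mean squared change in the prediction is at most $Cd/m^2$.

**Replacing a sample of $T$.** Condition on $S$ and on the old and new points $x_i,x_i'$. The change in the prediction is $D\Psi(T_{-i},X)$, where
$$\Psi(\xi)=\mathbb E_{\omega_i}\big[\Phi_S(\xi+\omega_i\delta_{x_i})-\Phi_S(\xi+\omega_i\delta_{x_i'})\big].$$
We have $|\Psi|\le p$. By Lemma 4.2, the mean squared change is at most $p/N=d/(\varepsilon N)^2$.

**Distance from $\mathcal K_0(S)$.** Let $\bar f=\mathbb E_\omega f_{S,\xi_T}\in\mathcal K_0(S)$. By (2), both numbers
$$a_\pm=\Phi_S(\xi_T\pm\delta_X)-\Phi_S(\xi_T)\mp f_{S,\xi_T}(X)$$
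are nonnegative. Also $\mathcal B_{S,T}(X)-\bar f(X)=\frac12\mathbb E_\omega[a_+-a_-]$. Therefore
$$\begin{aligned}
\mathbb E|\mathcal B_{S,T}(X)-\bar f(X)|&\le\tfrac12\mathbb E[a_++a_-]=\frac1p\,\mathbb E\big[\Phi_S(\xi_{T^+})-\Phi_S(\xi_T)\big]\\
&=\frac1{p(N+1)}\,\mathbb E\sum_{j=1}^{N+1}\big[\Phi_S(\xi_{T^+})-\Phi_S(\xi_{T^+}-\omega_j\delta_{x_j})\big],
\end{aligned}$$
where the last step uses exchangeability.

By (2), the $j$-th term is at most $\omega_jf_{S,\xi_{T^+}}(x_j)$. So the sum is at most $\|\xi_{T^+}\|_{\mathcal H}$. By (5), the whole expression is at most $C\sqrt{d/(pN)}=C\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

**Remark 4.3.** For (ConFair), the search over datasets can be avoided. Suppose that some classifier in $\mathcal F$ satisfies the constraint for every $P$. In our three examples this holds if $0\in\mathcal H$. Let $\mathrm{OPT}_S(\eta)=\min\{R_S(f):f\in\mathcal F,\ \Omega_S(f)\le\eta\}$, with value $+\infty$ if the set is empty. Define
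$$K_S^r=\Big\{f\in\mathcal F:\ \Omega_S(f)\le8\varepsilon+\tfrac{4r}N,\ \ R_S(f)\le\mathrm{OPT}_S\big(8\varepsilon-\tfrac{4r}N\big)+\tfrac{2r}N\Big\}.$$
These sets are nonempty and satisfy (1). When $\Delta(S,\Im)\le\varepsilon$ and $r<m$, they contain only classifiers with excess error and violation $O(\varepsilon)$. So they can be used to prove Theorem 3.2(1). One draw of $(r,\omega)$ then gives an unbiased estimate of $\mathcal B_{S,T}(x)$ from three convex programs over $\mathcal F$.

## 5 Proof of Theorem 3.4(a)

Let $v=O(d+k)$ be a positive upper bound on the VC dimension of $\mathcal T$, and assume $N\ge Cv/\varepsilon^2$. Let $\Sigma_M$ be the probability simplex on $M\ge2$ points. The main step is the following.

**Proposition 5.1.** For every $F:\mathcal D^N\to\Sigma_M$, there is a randomized map $S\mapsto\tilde S\in\mathcal D^N$ with two properties.

1. For all $S$, $\Pr[\Delta(S,\tilde S)>4\varepsilon]\le5\varepsilon$.
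2. Between neighbors, $\mathbb EF(\tilde S)$ changes by at most $C\Lambda\sqrt{v\ln M}/(\varepsilon N)$ in $\ell_1$.

By duality, it suffices to make $F$ smooth on average along an arbitrary reversible Markov chain. Running the chain for up to $t$ steps reduces the average variation of $F$ to about $\sqrt{\ln M/t}$. Meanwhile, the audit statistics drift by only about $\sqrt{vt}/N$. To control all audits at once, the chain carries a slowly changing subsample as part of its state.

### 5.1 States and parameters

Let $\ell=\lceil Cv\Lambda\rceil$ and $n=\lceil4\ell/\varepsilon\rceil$. Take the constant large enough that (V4) applies to $n$ and that $2^{-\ell}\le\varepsilon/2$.

A *state* is a pair $w=(U,S)\in\mathcal D^n\times\mathcal D^N$. An edge of type 1 changes one entry of $U$. An edge of type 2 changes one entry of $S$.

A state is *good* if any $\phi,\phi'\in\mathcal T$ with $S(\phi\ne\phi')>\varepsilon$ differ on more than $2\ell$ entries of $U$. By (V4), if $U\sim S^n$ then $(U,S)$ is good with probability at least $1-\varepsilon$.

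For $W\subseteq[n]$, let $U_W$ be the corresponding subsequence of $U$. Define
$$\mathcal T^*(U)=\bigcup_{|W|=n-2\ell}\mathcal T[U_W].$$
Its size is at most $M_1=\binom n{2\ell}(en/v)^v$, and $\ln M_1=O(v\Lambda^2)$.

Write $(U,S)\approx(U',S')$ if both of the following hold:

- $U$ and $U'$ differ in at most $\ell$ entries;
- $|S(\phi)-S'(\phi)|\le\varepsilon$ for all $\phi\in\mathcal T^*(U)\cap\mathcal T^*(U')$.

Finally, set
$$t=\Big\lfloor\frac{\varepsilon^2N^2}{8\ln(8M_1/\varepsilon)}\Big\rfloor,\qquad q_1=\frac\ell{6t},\qquad q_2=1-q_1 .$$
Since $\varepsilon^{-2}\ge c\Lambda^3$, the assumption on $N$ ensures that $t\ge\ell$ and $\varepsilon N\ge2$. In particular, $q_2\ge1/2$.

### 5.2 Three lemmas

**Lemma 5.2 (Drift).** Let $Q_1,Q_2$ be transition matrices on the states, reversible with respect to the same distribution $\pi$. Suppose that $Q_i$ either stays in place or moves along an edge of type $i$. Let $w_0,w_1,\dots$ be the chain with matrix $Q=q_1Q_1+q_2Q_2$ started from $\pi$. Then $\Pr[w_0\not\approx w_j]\le\varepsilon$ for all $j\le t$.

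*Proof.* Write $w_i=(U_i,S_i)$. Each step uses $Q_1$ independently with probability $q_1$. The probability that this happens at least $\ell$ times is at most $\binom t\ell q_1^\ell\le(e/6)^\ell\le\varepsilon/2$.

For $\phi\in\mathcal T$, let $\hat\phi(U,S)=N\cdot S(\phi)$. This changes by at most $1$ in each step. Put
$$A_\phi=\sum_{i=1}^j\big(\hat\phi(w_i)-Q\hat\phi(w_{i-1})\big),\qquad B_\phi=\sum_{i=1}^j\big(\hat\phi(w_{i-1})-Q\hat\phi(w_i)\big).$$
The difference $A_\phi-B_\phi$ telescopes to $(\hat\phi+Q\hat\phi)(w_j)-(\hat\phi+Q\hat\phi)(w_0)$. Since $|Q\hat\phi-\hat\phi|\le1$,
$$2|\hat\phi(w_j)-\hat\phi(w_0)|\le|A_\phi|+|B_\phi|+2.\tag{6}$$

Given $w_0$, the terms of $A_\phi$ are martingale differences, each conditionally confined to an interval of length $2$. By the Azuma–Hoeffding inequality,
$$\Pr\big[\exists\,\phi\in\mathcal T^*(U_0):|A_\phi|>\varepsilon N/2\big]\le2M_1e^{-\varepsilon^2N^2/(8t)}\le\varepsilon/4 .$$
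By reversibility, the same bound holds for $B_\phi$ with $\phi\in\mathcal T^*(U_j)$. Outside these three bad events, (6) gives $w_0\approx w_j$. ∎

**Lemma 5.3 (Energy).** Let $w_0,w_1$ be one step of a stationary chain whose matrix satisfies $Q(w,w)\ge1/2$ for all $w$. For every map $G$ from states to $\Sigma_M$, there is $0\le j<t$ such that
$$\mathbb E\|Q^jG(w_1)-Q^jG(w_0)\|_1^2\le\frac{12\ln M}t .$$

*Proof.* Let $G_j=Q^jG$ and $\psi(p)=\sum_ap_a\ln p_a$. Since $G_{j+1}(w_0)=\mathbb E[G_j(w_1)\mid w_0]$, Pinsker's inequality and stationarity give
$$e_j:=\mathbb E\|G_j(w_1)-G_{j+1}(w_0)\|_1^2\le2\,\mathbb E\big[\psi(G_j(w_0))-\psi(G_{j+1}(w_0))\big].$$
The right side telescopes, so $e_j\le2\ln M/t$ for some $j<t$.

Since $Q(w,w)\ge1/2$, we also have $\mathbb E\|G_j(w_0)-G_{j+1}(w_0)\|_1^2\le2e_j$. By the triangle inequality, the required expectation is at most $2e_j+4e_j=6e_j$. ∎

**Lemma 5.4 (Duality).** Let $b_i^2=48\ln M/(q_it)$ for $i=1,2$. For every map $G$ from states to $\Sigma_M$, there is a transition matrix $\mu$ such that

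- $\mu(w,\{w':w'\not\approx w\})\le4\varepsilon$ for every state $w$;
- $\|\mu G(w)-\mu G(w')\|_1\le b_i$ for every edge $\{w,w'\}$ of type $i$.

*Proof.* For a state $w$, and for an edge $e=\{w,w'\}$ of type $i$, define
$$c_w(\mu)=\frac{\mu(w,\{w':w'\not\approx w\})}{4\varepsilon},\qquad c_e(\mu)=\frac{\|\mu G(w)-\mu G(w')\|_1^2}{b_i^2}.$$
These are continuous convex functions on the compact convex set of transition matrices. By the minimax theorem, it suffices to show that for every probability vector $\lambda$ on states and edges, some $\mu$ satisfies
$$\sum_w\lambda_wc_w(\mu)+\sum_e\lambda_ec_e(\mu)\le1 .$$
By continuity, we may assume that $\lambda$ is strictly positive.

Let $\pi(w)=(\lambda_w+\sum_{e\ni w}\lambda_e)/Z$, where the normalizing constant satisfies $Z\le2$. For an edge $e=\{w,w'\}$ of type $i$, set $Q_i(w,w')=\lambda_e/(2Z\pi(w))$. Put the remaining mass on the diagonal. Both matrices are reversible with respect to $\pi$, and their diagonal entries are at least $1/2$.

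Let $Q=q_1Q_1+q_2Q_2$, and let $\mu=Q^j$ with $j$ from Lemma 5.3. By Lemma 5.2,
$$\sum_w\lambda_wc_w(\mu)\le\frac{Z\Pr[w_0\not\approx w_j]}{4\varepsilon}\le\frac12 .$$
A stationary step crosses a given edge $e$ of type $i$ with probability $q_i\lambda_e/Z$. Hence, by Lemma 5.3,
$$\sum_e\lambda_ec_e(\mu)=\frac{Zt}{48\ln M}\,\mathbb E\|\mu G(w_1)-\mu G(w_0)\|_1^2\le\frac12 .$$
Adding the two bounds proves the lemma. ∎

### 5.3 Completing the proof

*Proof of Proposition 5.1.* For each state $w$, choose a good state $\rho(w)\approx w$ if one exists, and otherwise let $\rho(w)=w$. Let $G(w)$ be $F$ applied to the dataset of $\rho(w)$, and take $\mu$ from Lemma 5.4.

Given $S$, draw $U\sim S^n$ and then $w'\sim\mu((U,S),\cdot)$. Write $w'=(U',S')$ and $\rho(w')=(\tilde U,\tilde S)$. This defines $\tilde S$, and $\mathbb EF(\tilde S)=\mathbb E_U\,\mu G(U,S)$.

*Property 2.* For two neighbors, draw $U$ using the same indices. The two copies of $U$ differ in at most $n/N$ entries on average. So $\mathbb EF(\tilde S)$ changes by at most
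$$\frac nNb_1+b_2\le\frac{C\sqrt{\ell\ln M}}{\varepsilon N}+C\sqrt{\frac{\ln M}t}\le\frac{C\Lambda\sqrt{v\ln M}}{\varepsilon N}.$$

*Property 1.* With probability at least $1-5\varepsilon$, the state $(U,S)$ is good and $w'\approx(U,S)$. In that case $\rho(w')$ is good and $\rho(w')\approx w'$. The sequences $U,U',\tilde U$ then agree on some set $W$ of $n-2\ell$ positions.

Take any $\phi\in\mathcal T$, and let $\phi'$ be its representative in $\mathcal T[U_W]$. The two functions differ on at most $2\ell$ entries of $U$, and on at most $2\ell$ entries of $\tilde U$. Goodness therefore gives $S(\phi\ne\phi')\le\varepsilon$ and $\tilde S(\phi\ne\phi')\le\varepsilon$.

Moreover, $\phi'$ lies in each of $\mathcal T^*(U)$, $\mathcal T^*(U')$ and $\mathcal T^*(\tilde U)$. Thus $|S(\phi')-\tilde S(\phi')|\le2\varepsilon$, and so $|S(\phi)-\tilde S(\phi)|\le4\varepsilon$. ∎

*Proof of Theorem 3.4(a).* For each dataset $S$, fix a representation of $\mathcal A_S$ as a mixture over $\mathcal H$. Let $n_0=\lceil Cd\Lambda/\varepsilon\rceil$ and fix $V\in\mathcal X^{n_0}$.

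Replacing each classifier in the mixture by its representative in $\mathcal H[V]$ defines a map $F^V:\mathcal D^N\to\Sigma_M$, with $\ln M=O(d\Lambda)$. Apply Proposition 5.1 to $F^V$. Let $\mathcal B_S^V$ be the classifier with mixture weights $\mathbb EF^V(\tilde S)$.

Now draw $V$ from the feature vectors of $S$ with replacement, and set $\mathcal B_S=\mathbb E_V\mathcal B_S^V$. Coupling the indices as before bounds the uniform stability of $\mathcal B$ by
$$\frac{n_0}N+\frac{C\Lambda\sqrt{v\ln M}}{\varepsilon N}\le\frac{C\Lambda^{3/2}\sqrt{d(d+k)}}{\varepsilon N}.$$

Let $S''=\tilde S$ if $\Delta(S,\tilde S)\le4\varepsilon$, and let $S''=S$ otherwise. Then $S''\ne\tilde S$ with probability at most $5\varepsilon$. By (V4), with probability at least $1-\varepsilon$ every $h\in\mathcal H$ is within $\varepsilon$ of its representative in $L_1(S)$. Hence
$$\|\mathcal B_S-\mathbb E\mathcal A_{S''}\|_{L_1(S)}\le7\varepsilon .$$
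Running the construction with $\varepsilon/7$ completes the proof. ∎

## 6 Proofs of the Lower Bounds

### 6.1 Proof of Theorem 3.1(2)

If $k<d$, take $\mathcal G=\{1\}$, so that the constraint is vacuous. Dagan and Feldman [11] prove the following. For any class of VC dimension $d$, a $\beta$-uniformly stable algorithm with expected error at most $\varepsilon\le1/4$ on all realizable distributions needs $N\ge(d-1)/(8\beta\varepsilon)$. This suffices, since $\Gamma\le\sqrt2\,d$.

Now let $k\ge d$. We build many small groups in which parity forces the classifier to track the base rate.

**Parameters.** Let $\ell$ be the largest power of two not exceeding $\min\{k/d,(360\varepsilon)^{-2}\}$. Put
$$b=\Big\lfloor\frac d{\log_2(2\ell)}\Big\rfloor\ge1,\qquad\kappa=b\ell\le k,\qquad r=\frac1{4\sqrt\ell},\qquad\rho=\frac{30\varepsilon}r\le\frac13 .$$

**The classes.** For $0\le j\le\kappa$, the sensitive value $z=j$ has two feature vectors $x_j^+$ and $x_j^-$, with labels $+1$ and $-1$. The class $\mathcal G$ consists of the constant $1$ and all sets $\{z\in J\}$ with $J\subseteq[\kappa]$. Its VC dimension is at most $\kappa$.

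Split $[\kappa]$ into $b$ blocks of size $\ell$. A function $h$ belongs to $\mathcal H$ if

- $h(x_0^+)=1$ and $h(x_j^-)=0$ for all $j$;
- on each block, the vector $(2h(x_j^+)-1)_j$ is plus or minus a row of the $\ell\times\ell$ Hadamard matrix.

Then $|\mathcal H|=(2\ell)^b\le2^d$.

The coefficients of a sign vector in the basis of Hadamard rows have $\ell_2$-norm $1$, and hence $\ell_1$-norm at most $\sqrt\ell$. So for every $\sigma\in\{-1,1\}^\kappa$, there is $f_\sigma\in\mathcal F$ with $f_\sigma(x_j^+)=\frac12+r\sigma_j$ for all $j\ge1$.

**The distributions.** Under $\Im_\sigma$, group $0$ has mass $\pi_0=1-\rho$, and each other group has mass $\pi_j=\rho/\kappa$. Within group $j$, the point $x_j^+$ has probability $q_j=1/(4f_\sigma(x_j^+))$. Thus $q_0=1/4$, and $q_j\in[1/3,1]$ for $j\ge1$.

The classifier $f_\sigma$ accepts exactly $1/4$ of every group, so it is feasible. Its error in group $j$ is $q_j-1/4$.

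**Accuracy and fairness determine the predictions.** Let $\bar f_\sigma=\mathbb E_{S\sim\Im_\sigma^N}\mathcal A_S$. Write $\alpha_j$ for its acceptance rate in group $j$. Put $\alpha=\sum_j\pi_j\alpha_j$ and $u_j=(1-q_j)\bar f_\sigma(x_j^-)$.

By convexity, $\bar f_\sigma$ violates parity by at most $\varepsilon$. Apply this to the sets $\{j\ge1:\alpha_j>\alpha\}$, $\{j\ge1:\alpha_j<\alpha\}$ and $[\kappa]$. We obtain
$$\sum_{j\ge1}\pi_j|\alpha_j-\alpha|\le2\varepsilon,\qquad\pi_0|\alpha_0-\alpha|=\Big|\sum_{j\ge1}\pi_j(\alpha_j-\alpha)\Big|\le\varepsilon .$$

The error of $\bar f_\sigma$ in group $j$ is $q_j-\alpha_j+2u_j$. In group $0$ it is at least $|\alpha_0-\frac14|$. Comparing with $f_\sigma$ gives
$$\varepsilon\ge\pi_0\big|\alpha_0-\tfrac14\big|+\sum_{j\ge1}\pi_j\big(\tfrac14-\alpha_j+2u_j\big)\ge(1-2\rho)\big|\alpha-\tfrac14\big|+2\sum_{j\ge1}\pi_ju_j-2\varepsilon .$$
Since $\rho\le1/3$, it follows that $\rho|\alpha-\frac14|+\sum_{j\ge1}\pi_ju_j\le3\varepsilon$.

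Now $q_j\big(\bar f_\sigma(x_j^+)-f_\sigma(x_j^+)\big)=\alpha_j-u_j-\frac14$, and $q_j\ge1/3$. Therefore
$$\frac1\kappa\sum_{j\ge1}\big|\bar f_\sigma(x_j^+)-f_\sigma(x_j^+)\big|\le\frac{3(2\varepsilon+3\varepsilon)}\rho=\frac r2 .$$

**Instability.** The last bound gives $\frac1\kappa\sum_{j\ge1}\sigma_j\big(\bar f_\sigma(x_j^+)-\frac12\big)\ge r/2$ for every $\sigma$. Averaging over $\sigma$, we find an index $j$ and vectors $\sigma,\sigma'$, differing only at $j$, such that
$$\bar f_\sigma(x_j^+)-\bar f_{\sigma'}(x_j^+)\ge r .$$
The total variation distance between $\Im_\sigma$ and $\Im_{\sigma'}$ is $\frac\rho\kappa\cdot\frac{2r}{1-4r^2}\le\frac{3\rho r}\kappa$. Coupling the two training sets gives $r\le\beta N\cdot3\rho r/\kappa$. Hence
$$\beta\ge\frac\kappa{3\rho N}=\frac{b\sqrt\ell}{360\,\varepsilon N}\ge\frac{c\,\Gamma}{\Lambda\varepsilon N},$$
as claimed. ∎

### 6.2 Proof of Theorem 3.2(2)

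For the first claim, identify $d$ shattered points with the vectors $\sqrt d\,e_1,\dots,\sqrt d\,e_d$. For the second, use $\{-1,1\}^d$. In both cases let $X$ be uniform, so that $\|X\|^2=d$ and $\mathbb EXX^\top=I$.

Put $a=50\varepsilon\le1/2$, and define $\Im_\theta$ by $\mathbb E[Y\mid X=x]=a\tanh\langle\theta,x\rangle$. The Bayes classifier lies in $\mathcal H$. Let
$$F_\theta(x)=2\,\mathbb E_{S\sim\Im_\theta^N}\mathcal A_S(x)-1 .$$

**Accuracy forces correlation with $\theta$.** Draw $\theta\sim\mathcal N(0,I/d)$, so that $W=\langle\theta,X\rangle$ is standard normal. Put $D=1-F_\theta(X)\operatorname{sign}W\in[0,2]$.

The average excess error is $\frac a2\mathbb E[D\tanh|W|]$, so $\mathbb E[D\tanh|W|]\le1/25$. We have $w/\tanh w\le1+w$ for $w>0$. By Cauchy–Schwarz,
$$\mathbb E[D|W|]\le\Big(\tfrac2{25}\,\mathbb E\big[|W|+W^2\big]\Big)^{1/2}<0.38 .$$
Hence $\mathbb E[F_\theta(X)W]=\mathbb E|W|-\mathbb E[D|W|]\ge0.4$.

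**Stability limits this correlation.** The score of a sample $s_i$ has the form $c_\theta(s_i)x_i$ with $|c_\theta|\le2a$. Given $\theta$, it has mean zero and is independent of $S^i$. Write
$$\delta_i=\mathcal A_S(X)-\mathcal A_{S^i}(X),\qquad V_i=\langle x_i,X\rangle/\sqrt d .$$
Gaussian integration by parts gives
$$0.4\le\frac1d\mathbb E\langle\nabla_\theta F_\theta(X),X\rangle=\frac2{\sqrt d}\sum_{i=1}^N\mathbb E[\delta_i\,c_\theta(s_i)V_i]\le\frac{4a}{\sqrt d}\sum_{i=1}^N\mathbb E|\delta_iV_i|.\tag{7}$$
Since $\mathbb EV_i^2=1$, mean-square stability $\beta$ gives $0.4\le4aN\beta/\sqrt d$. This is the first claim.

On the cube, $\Pr[|V_i|>u]\le2e^{-u^2/2}$. Prediction stability $\beta$ therefore gives
$$\mathbb E|\delta_iV_i|\le u\beta+\sqrt2\,e^{-u^2/4}.$$
Take $u=2\sqrt{\ln(20N)}$. The second term then contributes less than $0.2$ to (7). So $0.2\le4aNu\beta/\sqrt d$, which is the second claim. ∎

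## 7 Conclusion and future directions

Fairness over very rich families of groups forces additional instability on the most affected individuals, by a factor of about $\min\{\sqrt{k/d},1/\varepsilon\}$. It does not worsen the optimal rate for a random individual. Both rates can be attained starting from any algorithm over a VC class.

Three questions remain.

- The construction in Section 5 solves a convex program over all datasets. Can its rate be reached with polynomially many calls to learning oracles for $\mathcal H$ and $\mathcal G$?
- The two bounds in Theorem 3.1 differ by a factor $\Lambda^{5/2}$, and the lower bound assumes $d\ge2\log_2(1/\varepsilon)$. What are the exact rates, particularly for constant $d$?
- The lower bound in Theorem 3.1 is for worst-case classes. Is there a parameter that gives the price of fairness for each pair $(\mathcal H,\mathcal G)$?
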